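\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[textwidth=15cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Worst-Case Approximation Ratio of Alternating Projections for Nonnegative Low Rank Matrix Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm of Song and Ng for Nonnegative Low Rank Matrix (NLRM) approximation alternates between truncating the singular value decomposition and removing negative entries. This paper studies how far its output can be from optimal. Let $A$ be a nonnegative matrix of rank at least $r$, let $A_r$ be its truncation to rank $r$, and let $\kappa=\|A_r\|_F/\sigma_r(A)$. There are two main results. (i) The error of the algorithm is at most $\exp((2\kappa)^C)$ times the optimal NLRM error, where $C$ is an absolute constant. The factor does not depend on the size of $A$, and no closeness or transversality assumption is made. For $r\le6$ it improves to $(2\kappa)^C$. (ii) When the rank is allowed to grow, exponential dependence is necessary: there are matrices, with $\kappa$ arbitrarily large, on which the ratio is at least $\exp(c\kappa^{1/20})$. This loss belongs to the algorithm, since one convex quadratic program achieves a ratio polynomial in $\kappa$ for every rank.
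\end{abstract}

\noindent Keywords: Nonnegative matrix, low-rank approximation, alternating projections, approximation ratio

\medskip
\noindent AMS subject classifications. 15A23, 65F55, 90C26.

\section{Introduction}

Images, word counts and discretized densities are stored as nonnegative matrices, and their compressed versions should be nonnegative too. Nonnegative Matrix Factorization (NMF) \cite{LS} ensures this by constraining both factors. Song and Ng \cite{SN} proposed to constrain only the product. For $A\in\mathbb R_+^{m\times n}$ this gives the NLRM problem
\begin{equation}\label{main}
\tau=\min_{\rank(X)\le r,\ X\ge0}\|A-X\|_F .
\end{equation}
We allow rank at most $r$ so that the minimum is attained. Their algorithm projects alternately onto the two constraint sets. It uses $A$ only as a starting point and never evaluates the objective. The basic question about it is therefore how the error of its output compares with $\tau$.

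\subsection{Related Work}

For $r=2$, problem \eqref{main} coincides with NMF \cite{CR}, and it is strongly NP-hard by a theorem of Vandaele \cite{V}. Exact optimality cannot be expected from a fast method.

The comparisons with $\tau$ that we know of are local. Song and Ng appeal to the theory of Andersson and Carlsson \cite{AC}, which gives a nearly optimal limit when $A$ lies in an unspecified neighborhood of a nontangential intersection point. Local linear convergence under transversality is proved in \cite{LM,LLM}. The closest result to ours is due to Budzinskiy \cite{B}. Near a transversal intersection point with angle $\vartheta$, the error of the limit is at most about $(1+\cos\vartheta)/(1-\cos\vartheta)$ times $\|A-A_r\|_F$. Both the neighborhood and the angle depend on the point. A bound of this type cannot be made uniform, because $\tau/\|A-A_r\|_F$ is unbounded even for $3$-by-$3$ matrices with bounded $\kappa$ (Section 3.1). Faster variants of the algorithm appear in \cite{SNJ,MB,B}.

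The {\L}ojasiewicz inequality \cite{BDL} yields convergence of alternating schemes without transversality \cite{ABRS,ZL}, but it does not compare the limit with the optimum. The explicit exponent obtained in \cite{CSZ} for rank constraints on affine sets is exponentially small in the size of the matrix.

\subsection{The Contribution}

Suppose that $\sigma_r(A)>0$, and put
$$
\kappa=\frac{\|A_r\|_F}{\sigma_r(A)},\qquad\text{so that}\qquad \sqrt r\le\kappa\le\sqrt r\,\frac{\sigma_1(A)}{\sigma_r(A)} .
$$
We show that the worst-case ratio of the algorithm, over all sizes and ranks, grows as $\exp(\kappa^{\Theta(1)})$.
\begin{itemize}
\item The upper bound is global and independent of $m$ and $n$. For fixed rank and bounded $\sigma_1/\sigma_r$, the unmodified algorithm is thus a constant-factor approximation method for \eqref{main}. The same factor holds against the best NMF with $r$ factors, whose error is at least $\tau$.
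\item The lower bound shows that the local picture can fail badly. A defect that is cheap to remove can start a chain of corrections of geometrically growing size. This happens for matrices that are arbitrarily close to the feasible set.
\end{itemize}

The upper bound is easy unless $\tau$ is small, and it then rests on three facts. First, nonnegativity prevents each row of the iterate from turning back. Second, entries that are strongly negative relative to their row and column force a large step. The proof of this uses the change of variables of Minty \cite{Mi}. Third, late in the iteration the motion cannot concentrate on rows that move far relative to their own length. This is a discrete analogue of the higher integrability estimate of Meyers \cite{Me}. Together these facts control the total effect of the curvature of the rank constraint.

Section 2 states the algorithm and the theorems. Section 3 presents the worst-case examples, and Section 4 lists open questions. The remaining proofs are in the Supplementary Information.

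\section{The Approximation Ratio}

\subsection{The Algorithm}

Let $\pi_1(X)$ be a truncation of the singular value decomposition of $X$ to $r$ terms, with ties broken arbitrarily. Let $\pi_2(X)_{ij}=\max(X_{ij},0)$, and write $X^-=\pi_2(X)-X$.

\medskip
\noindent\textbf{Algorithm 1} \cite{SN}. Set $X_0=A$. For $k=0,1,2,\dots$, set
$$
Y_{k+1}=\pi_1(X_k),\qquad X_{k+1}=\pi_2(Y_{k+1}).
$$

\begin{theorem}\label{upper}
There is an absolute constant $C$ with the following property. Let $A\in\mathbb R_+^{m\times n}$ have rank at least $r$. Then $X_k$ and $Y_k$ converge to a common nonnegative limit $X_\infty$ of rank at most $r$, and
$$
\|A-X_k\|_F\le\exp\big((2\kappa)^C\big)\,\tau\qquad(1\le k\le\infty).
$$
If $r\le 6$, the factor can be replaced by $(2\kappa)^C$.
\end{theorem}

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that the following hold for every sufficiently large $\kappa_0$.
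\begin{enumerate}[(1)]
\item For $r=3$ there is $A\in\mathbb R_+^{4\times4}$ with $\kappa\le\kappa_0$ and $\|A-X_\infty\|_F\ge c\sqrt{\kappa_0}\,\tau>0$.
\item There are a rank $r=O(\kappa_0^{3/20})$ and a nonnegative matrix $A$ with $\kappa\le\kappa_0$ and $\|A-X_\infty\|_F\ge\exp(c\kappa_0^{1/20})\,\tau>0$.
\end{enumerate}
\end{theorem}

\subsection{A Convex Correction}

The exponential loss can be avoided by a different use of the first iterate. Scale $A$ so that $Y=\pi_1(A)$ has norm one, and let $\rho$ and $\gamma$ be the vectors of row norms and column norms of $Y$. Solve
\begin{equation}\label{qp}
\min_{p,q\ge0}\ \|p\|^2+\|q\|^2\qquad\text{subject to}\qquad p_i\gamma_j+\rho_iq_j\ge (Y^-)_{ij}\quad\text{for all }i,j .
\end{equation}
Form $(I+4\kappa\,p\rho^T)\,Y\,(I+4\kappa\,\gamma q^T)$. Set to zero its rows with $(Y\gamma)_i<\rho_i/(4\kappa)$ and its columns with $(Y^T\rho)_j<\gamma_j/(4\kappa)$. Let $\widehat X$ be the result if it is nonnegative and closer to $A$ than the zero matrix is, and let $\widehat X=0$ otherwise.

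\begin{proposition}\label{repair}
For every nonnegative $A$ of rank at least $r$, the matrix $\widehat X$ is feasible for \eqref{main} and $\|A-\widehat X\|_F\le(2\kappa)^C\tau$, with $C$ absolute.
\end{proposition}

\section{Worst-Case Examples}

\subsection{The First Example}

This example proves Theorem \ref{lower}(1). For small $t>0$ let
$$
A'=\begin{pmatrix}1&1&0\\0&1&t\\t&0&0\end{pmatrix},\qquad A=\begin{pmatrix}A'&0\\0&t\end{pmatrix}.
$$
The Schur complement of the leading $2$-by-$2$ block of $A'$ is $t^2$, so $\sigma_3(A')\le t^2$. For a nonnegative matrix within $c_0t$ of $A'$, this Schur complement is at least $(1-O(c_0))t^2$, which is positive for a small constant $c_0$. Deleting the last row of $A'$ costs $t$. Hence the optimal error for $A'$ with $r=2$ lies in $[c_0t,t]$.

Let $X'_k$ be the iterates for $A'$ with $r=2$. By Theorem \ref{upper} they stay within $O(t)$ of $A'$, so $\sigma_2(X'_k)>t$. The distance between successive projections never increases, so $\sigma_3(X'_k)\le t^2$. Therefore the iterates for $A$ with $r=3$ are $\operatorname{diag}(X'_k,t)$, and $\|A-X_\infty\|_F\ge c_0t$.

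Placing $t^{3/2}$ in positions $(3,4)$ and $(4,3)$ of $A$ gives a nonnegative matrix of rank three. Thus $0<\tau\le\sqrt2\,t^{3/2}$. Since $\kappa$ is of order $1/t$, the claim follows.

\subsection{The Second Example}

We describe here the idea behind Theorem \ref{lower}(2). Rows and columns of very small norm follow a gradient flow for bilinear inequalities. We arrange that these inequalities are, up to small errors,
$$
y_{l-1}x_l\ge0,\qquad y_l\ge x_l+1\qquad(l=1,\dots,L),
$$
with $y_0=1$ and initial values $x_l=-2$, $y_l=-1$. Moving stage $l$ by one unit costs $2^l$. Only the first inequality is violated, and deleting the rows of the first stage restores feasibility at a cost polynomial in $L$.

The flow instead raises $x_1$ to $0$. This makes $y_1$ positive, which forces $x_2$ up to $0$, and so on. Each stage is made much slower than the previous one. When stage $l+1$ moves, $x_l$ is already near zero, so the product $y_{l-1}x_l$ passes almost no force back to $y_{l-1}$. The cheap early stages therefore never give way, and the last stage is moved at cost $2^L$.

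\section{Concluding Remarks}

We have shown that the approximation ratio of Algorithm 1 is bounded in terms of $\kappa$ alone, and that its worst case is exponential in a power of $\kappa$. The constants were not optimized, and the matrices in Theorem \ref{lower}(2) are very large. Several questions remain.
\begin{enumerate}
\item The powers of $\kappa$ in the upper and lower bounds do not match.
\item We do not know whether the ratio is polynomial in $\kappa$ for a fixed rank $r\ge7$, or whether it is bounded by an absolute constant for $r=2$.
\item It would be useful to have similar guarantees for the variants in \cite{SNJ,MB,B}.
\end{enumerate}

\section*{Supplementary Information}

All norms are Frobenius or Euclidean. We write $M_{i:}$ and $M_{:j}$ for rows and columns. The notation $x\lesssim y$ means $x\le(2\kappa)^Cy$ with $C$ absolute, and $B$ denotes a positive quantity $\lesssim1$ that may change from line to line. Note that $r\lesssim1$. Every statement about rows has a counterpart for columns, whose quantities carry a prime when they have no letter of their own.

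Scale $A$ so that $\|Y_1\|=1$, and put $\sigma=1/(2\kappa)=\sigma_r(Y_1)/2$. Let $X^*$ solve \eqref{main}, so that $\|Y_1-X^*\|\le2\tau$. We assume $\tau>0$, since otherwise the iteration is constant. For $k\ge1$ put
$$
N_k=Y_k^-,\quad R_k=X_k-Y_{k+1},\quad D_k=Y_{k+1}-Y_k=N_k-R_k,\quad d_k=\|N_k\|,\quad g_k=\|D_k\| .
$$
Let $P_k$ and $Q_k$ be the orthogonal projectors onto the row space and the column space of $Y_k$, and write $P^\perp=I-P$. The two projections satisfy
\begin{equation}\label{basic}
Y_{k+1}=X_kP_{k+1}=Q_{k+1}X_k,\qquad R_k=Q_{k+1}^\perp R_kP_{k+1}^\perp,\qquad d_{k+1}\le\|R_k\|\le d_k\le\tau .
\end{equation}
In particular $g_k\le2\tau$, and the row norms $\rho_i(k)$ and column norms $\gamma_j(k)$ of $Y_k$ are nonincreasing in $k$. Since $A\ge0$,
\begin{equation}\label{trivial}
\|A-X_k\|\le\|A-Y_k\|\le\tau+\|Y_k-Y_1\|\le\tau+2 .
\end{equation}

The first lemma is the standard argument of \cite{ABRS,ZL}.

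\begin{lemma}\label{conv}
$X_k$ and $Y_k$ converge to a common limit, which is feasible for \eqref{main}.
\end{lemma}

\begin{proof}
We have $\|Y_{k+1}\|^2\le\|X_k\|^2=\|Y_k\|^2-d_k^2$, so $d_k\to0$. We may assume that all $d_k>0$. Put $b_k=\|X_{k+1}-X_k\|$. Convexity of the orthant gives $b_k^2\le\|R_k\|^2-d_{k+1}^2\le d_k^2-d_{k+1}^2$.

Let $\Psi(X,Y)=\|X-Y\|^2$ if $X\ge0$ and $\rank(Y)\le r$, and $\Psi=+\infty$ otherwise. Then $(0,2(X_{k-1}-X_k))$ is a subgradient of $\Psi$ at $(X_k,Y_k)$. A semialgebraic function that is continuous on its closed domain satisfies $|\Psi-\Psi(z)|^\theta\le C_1\operatorname{dist}(0,\partial\Psi)$ near each critical point $z$, for some $C_1$ and $\theta\in[0,1)$ \cite{BDL}. The cluster points of $(X_k,Y_k)$ form a compact set of minimizers. Hence $d_k^{2\theta}\le C_2b_{k-1}$ for large $k$, with $\theta$ and $C_2$ depending on the sequence. Concavity of $x^{1-\theta}$ gives $b_k^2\le C_3b_{k-1}(d_k^{2-2\theta}-d_{k+1}^{2-2\theta})$. So $2b_k\le b_{k-1}+C_3(d_k^{2-2\theta}-d_{k+1}^{2-2\theta})$, and $\sum b_k<\infty$.
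\end{proof}

\begin{lemma}\label{entry}
Let $Y$ and $Z$ have rank $r$ and $r$-th singular value at least $\sigma$, with $\|Y\|\le1$. Let $\rho,\gamma,P,Q$ be the row norms, column norms and projectors of $Y$. Then $\|Q_{i:}\|\le\rho_i/\sigma$, $\|P_{:j}\|\le\gamma_j/\sigma$, $|Y_{ij}|\le\rho_i\gamma_j/\sigma$, and
\begin{equation}\label{pointed}
(Y^T\rho)_j\ge\sigma\gamma_j-2\|(Y^-)_{:j}\| .
\end{equation}
Write $E=Y-Z=EP+QE-QEP+Q^\perp EP^\perp$. Then $\|Q^\perp EP^\perp\|\le\|E\|^2/\sigma$. If $p_i\ge\|E_{i:}\|+\|E\|\rho_i$ and $q_j\ge\|E_{:j}\|+\|E\|\gamma_j$, then
$$
|(EP)_{ij}|\lesssim p_i\gamma_j,\quad |(QE)_{ij}|\lesssim\rho_iq_j,\quad |(QEP)_{ij}|\lesssim\|E\|\rho_i\gamma_j,\quad |(Q^\perp EP^\perp)_{ij}|\lesssim p_iq_j .
$$
\end{lemma}

\begin{proof}
The first three bounds follow from $Q=YY^\dagger$, $P=Y^\dagger Y$ and $Y=YY^\dagger Y$, where $\dagger$ denotes the pseudoinverse. The third bound gives $\sum_i\rho_i|Y_{ij}|\ge\sigma\gamma_j$, and \eqref{pointed} follows because $\|\rho\|\le1$. The remaining bounds follow from the first two and the identity
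$Q^\perp EP^\perp=-Q^\perp ZZ^\dagger ZP^\perp=-(Q^\perp E)Z^\dagger(EP^\perp)$.
\end{proof}

\subsection*{Motion of the Rows and Ranks up to Six}

Let $\Gamma\ge4/\sigma^2$ be a number to be chosen. Implied constants will not depend on it. If $\tau>\Gamma^{-2}$, then \eqref{trivial} bounds the ratio by $1+2\Gamma^2$. So assume $\tau\le\Gamma^{-2}$, and put $\Delta=\Gamma\tau$. Then $16\tau\le\Delta\le1/\Gamma\le\sigma^2/4$. By \eqref{trivial}, it suffices to prove by induction on $K$ that
\begin{equation}\label{H1}
\|Y_k-Y_1\|\le\Delta\qquad(1\le k\le K).
\end{equation}
Assume \eqref{H1} from now on. Lemma \ref{entry} then applies with $Y$ among $Y_1,\dots,Y_K$ and $Z$ among $Y_1,\dots,Y_K,X^*$. All steps $k\to k+1$ below have $k<K$.

\begin{lemma}\label{early}
We have $g_k^2\le2(d_k^2-d_{k+1}^2)$. Let $T_0=\lceil\sigma^2/(250\tau^2)\rceil$. For $k\le\min(K,T_0)$,
$$
\|Y_k-X^*\|^2+\tfrac12\sum_{l<k}d_l^2\le9\tau^2 .
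$$
\end{lemma}

\begin{proof}
By \eqref{basic} and Lemma \ref{entry}, $|\ip{R_k}{D_k}|\le d_kg_k^2/\sigma\le g_k^2/4$. Expanding $d_k^2=\|R_k+D_k\|^2$ proves the first claim.

Put $e_k=\|Y_k-X^*\|$. Convexity gives $\|X_k-X^*\|^2\le e_k^2-d_k^2$, and Lemma \ref{entry} gives $|\ip{R_k}{Y_{k+1}-X^*}|\le d_ke_{k+1}^2/\sigma$. Hence
$$
e_{k+1}^2\le e_k^2-d_k^2+2d_ke_{k+1}^2/\sigma\le e_k^2-\tfrac12d_k^2+2e_{k+1}^4/\sigma^2 .
$$
If $e_k\le3\tau$, then $e_{k+1}\le5\tau$ and the last term is at most $1250\tau^4/\sigma^2$. Since $e_1\le2\tau$, the second claim follows by induction.
\end{proof}

Define
$$
f_i(k)=\sum_j(N_k)_{ij}\gamma_j(k),\qquad \ell(s,t)=\sum_{k=s}^{t-1}g_k,\qquad \ell_i(s,t)=\sum_{k=s}^{t-1}\|(D_k)_{i:}\| .
$$
The next lemma compares the path length of a row with its net displacement.

\begin{lemma}\label{path}
For $1\le s\le t\le K$ and every $i$,
$$
\ell_i(s,t)+\sum_{k=s}^{t-1}f_i(k)\lesssim\|(Y_t-Y_s)_{i:}\|+\ell(s,t)\rho_i(s).
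$$
In particular $\|f(k)\|\lesssim g_k$.
\end{lemma}

\begin{proof}
By \eqref{basic}, $D_k=N_kP_{k+1}-Y_kP_{k+1}^\perp=N_kP_{k+1}+Q_kD_kP_{k+1}^\perp$. Thus
\begin{equation}\label{step}
\|(D_k-N_kP_{k+1})_{i:}\|\le\rho_i(k)g_k/\sigma,\qquad \|(D_k)_{i:}\|\lesssim f_i(k)+\rho_i(k)g_k .
\end{equation}

Let $v_k=Y_k^T\rho(k)$. Then $P_kv_k=v_k$, $\|v_1\|\le1$ and $\|v_k-v_1\|\le2\Delta$. Therefore $|(P_kv_1-v_k)_j|\le2\Delta\gamma_j(k)/\sigma\le\sigma\gamma_j(k)/2$. Put $\beta_j(k)=\|(Q_kN_k)_{:j}\|$. We have
$\|(N_k)_{:j}\|^2=-\ip{(N_k)_{:j}}{(Y_k)_{:j}}\le\beta_j(k)\gamma_j(k)$.
Now \eqref{pointed} and the arithmetic-geometric mean inequality give
$$
(P_kv_1)_j\ge\frac\sigma4\gamma_j(k)-\frac4\sigma\beta_j(k)\qquad(k\le K).
$$
Since $Q_{k+1}N_k=Q_{k+1}D_k$ and $\|N_{k+1}-N_k\|\le g_k$, we have $\|\beta(k+1)\|\le2g_k$. Also $\|\gamma(k)-\gamma(k+1)\|\le g_k$. So, entrywise, $\gamma(k)\le(4/\sigma)P_{k+1}v_1+\zeta$ with $\|\zeta\|\lesssim g_k$. Multiply by the nonnegative row $(N_k)_{i:}$, whose norm is at most $\rho_i(k)$, and use \eqref{step}:
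$$
f_i(k)\le(4/\sigma)(D_kv_1)_i+B\rho_i(k)g_k .
$$
The first term telescopes when summed over $k$. This bounds $\sum f_i(k)$, and \eqref{step} then bounds $\ell_i$.
\end{proof}

Let $N_k^\delta$ keep the entries of $N_k$ that exceed $\delta\rho_i(k)\gamma_j(k)$, with the other entries set to zero.

\begin{lemma}\label{deep}
There is $\delta_0>0$ with $1/\delta_0\lesssim1$ such that $\|N_k^\delta\|\le\delta^{-r}g_k^{2/3}$ for $0<\delta\le\delta_0$. If $r\le6$, then $d_k\lesssim g_k^{2/3}$.
\end{lemma}

\begin{proof}
Drop the index $k$, assume $N\ne0$, and omit zero rows and columns. Put $\bar r=\max(r,6)$. Split the singular values equally between the two factors to write $Y_{ij}=\ip{a_i}{b_j}$ in $\mathbb R^{\bar r}$, with $\sqrt\sigma\|a_i\|\le\rho_i$ and $\sqrt\sigma\|b_j\|\le\gamma_j$. Let $x_i$ and $y_j$ be the unit vectors along $a_i$ and $b_j$. Put
$$
\mu_i=\|a_i\|^2,\quad \mu'_j=\|b_j\|^2,\quad \nu_{ij}=\ip{x_i}{y_j}^-,\quad F_i=\sum_j\mu'_j\nu_{ij},\quad F'_j=\sum_i\mu_i\nu_{ij}.
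$$
Then $N_{ij}^2=\mu_i\mu'_j\nu_{ij}^2$. By Lemma \ref{path}, $G^2:=\sum_i\mu_iF_i^2+\sum_j\mu'_j(F'_j)^2\lesssim g^2$. Let $D=G^{2/3}$, and let $\mathcal S$ be the set of pairs with $\nu_{ij}>0$ and $F_i+F'_j\le D\nu_{ij}$. Then
\begin{equation}\label{outside}
\sum_{(i,j)\notin\mathcal S}N_{ij}^2\le\frac1D\sum_{i,j}\mu_i\mu'_j\nu_{ij}(F_i+F'_j)=G^{4/3}.
\end{equation}

For $(i,j)\in\mathcal S$ let $\mathcal U_{ij}$ be the $\sqrt{\nu_{ij}}$-neighborhood of the parallelogram $\{sx_i-ty_j:1\le s,t\le2\}$. It lies in the ball of radius $5$ and fills at least the fraction $\frac145^{-\bar r}\nu_{ij}^{(\bar r-2)/2}$ of that ball. Indeed, if $\nu_{ij}\le1/2$, the parallelogram has area at least $1/2$. Otherwise a single ball of radius $\sqrt{\nu_{ij}}$ suffices.

Suppose that $\mathcal U_{ij}$ meets $\mathcal U_{i'j'}$. For suitable $s,t,s',t'\in[1,2]$, the vectors $u=sx_i-s'x_{i'}$ and $v=ty_j-t'y_{j'}$ satisfy $\|u-v\|^2\le2(\nu_{ij}+\nu_{i'j'})$. We also have
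$$
-\tfrac14\|u-v\|^2\le\ip uv\le-\nu_{ij}-\nu_{i'j'}+4(\nu_{ij'}+\nu_{i'j}).
$$
Hence $\max(\nu_{ij'},\nu_{i'j})\ge\nu_{i'j'}/16$.

Fix $(i',j')\in\mathcal S$. The rows $i$ with $\nu_{ij'}\ge\nu_{i'j'}/16$ have total $\mu$-weight at most $16F'_{j'}/\nu_{i'j'}\le16D$. For each row $i$, the columns with $(i,j)\in\mathcal S$ have $\nu_{ij}\ge F_i/D$, so their total $\mu'$-weight is at most $D$. The same holds with rows and columns exchanged. So the pairs whose sets $\mathcal U_{ij}$ contain a given point have $\sum\mu_i\mu'_j\le32D^2$. Integrating over the ball gives
$$
\sum_{(i,j)\in\mathcal S}N_{ij}^2\,\nu_{ij}^{(\bar r-6)/2}\le128\cdot5^{\bar r}G^{4/3}.
$$
With \eqref{outside}, this proves the claim for $r\le6$. In general $\nu_{ij}\ge\delta\sigma$ on the support of $N^\delta$. Hence $\|N^\delta\|^2\lesssim5^{\bar r}(\delta\sigma)^{-(\bar r-6)/2}g^{4/3}$ for $\delta\le1$, which gives the first claim.
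\end{proof}

Suppose that $d_k^2\lesssim g_k^{1+a}$ for all $k<K$, where $0<a\le1$. Lemma \ref{early} gives
$g_k\lesssim(d_k^2-d_{k+1}^2)d_k^{-2/(1+a)}\le\int_{d_{k+1}^2}^{d_k^2}x^{-1/(1+a)}dx$ whenever $g_k>0$. Therefore
\begin{equation}\label{tail}
\ell(s,K)\lesssim a^{-1}d_s^{2a/(1+a)} .
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{upper} for $r\le6$}:
Lemma \ref{early} gives $\|Y_k-Y_1\|\le5\tau$ for $k\le\min(K,T_0)$. If $K>T_0$, it also gives $T_0d_{T_0}^2\le19\tau^2$, so $d_{T_0}\lesssim\tau^2$. Lemma \ref{deep} and \eqref{tail} with $a=1/3$ then give $\ell(T_0,K)\lesssim\tau$. In both cases $\|Y_{K+1}-Y_1\|\lesssim\tau$, because $g_K\le2\tau$. The induction closes with $\Gamma=(2\kappa)^C$. \hfill$\Box$

\subsection*{Arbitrary Rank}

Now take $\Gamma=\exp((2\kappa)^{C_0})$, where the absolute constant $C_0$ is chosen last. We add to the induction hypothesis \eqref{H1} the condition
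\begin{equation}\label{H2}
\sum_{k\le K}d_k^2\le\Delta^2,\qquad\text{which gives}\qquad d_T^2\le\frac{\Delta^2}T,\quad\sum_{T\le k<K}g_k^2\le\frac{2\Delta^2}T\quad(T\le K).
\end{equation}
Both conditions hold for $K=1$. By Lemmas \ref{path} and \ref{deep},
$$
d_k^2\le\delta\ip{\rho(k)}{f(k)}+\|N_k^\delta\|^2\lesssim\delta g_k+\delta^{-2r}g_k^{4/3}.
$$
Take $\delta=g_k^{1/(9r)}$, which is at most $\delta_0$ for large $C_0$. Then \eqref{tail} applies with $a=1/(9r)$, and
\begin{equation}\label{length}
\ell(T,K)\lesssim T^{-1/(18r)},\qquad \ell(1,K)\lesssim\Delta\log(1/\Delta).
\end{equation}
For the second bound, use the first one once $T\ge\Delta^{-18r}$. Each earlier dyadic interval $[T,2T]$ contributes at most $\sqrt2\Delta$ by \eqref{H2}.

For an interval $I=[s,t]\subset[1,K]$ write $\ell=\ell(s,t)$ and
$$
p_i=\ell_i(s,t)+\ell\rho_i(s),\qquad z_i=p_i/\rho_i(s).
$$
Define $q_j$ and $z'_j$ in the same way for columns. Rows and columns that vanish at time $s$ remain zero and are omitted. Minkowski's inequality gives $\|p\|,\|q\|\le2\ell$. The next lemma is the central estimate.

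\begin{lemma}\label{meyers}
There is $\eps\in(0,1/2]$ with $1/\eps\lesssim1$ such that, whenever $\delta>0$, $0<\lambda\le1$ and $\ell\le\lambda^2$,
$$
\lambda\sum_{i:\,z_i>\lambda}\rho_i(s)p_i\lesssim\lambda^\eps\ell^2+d_s\ell+(t-s)d_s\Big((\delta/\lambda)^\eps d_s+\|N_s^\delta\|\Big).
$$
\end{lemma}

\begin{proof}
Assume $\ell>0$, so that $\ell\le z_i\lesssim1$ by Lemma \ref{path}. Put
$$
w(z)=\min\{(z/\lambda)^\eps,(\lambda/z)^\eps\},\quad w_i=w(z_i),\quad w'_j=w(z'_j),\quad S=\sum_iw_ip_i^2+\sum_jw'_jq_j^2 .
$$
Since $w(z)z\ge\lambda$ for $z>\lambda$, it suffices to bound $S$. The constants $B$ below do not depend on $\eps$.

At a step $k\in[s,t)$ write $E=Y_{k+1}-Y_s$, $P=P_{k+1}$ and $Q=Q_{k+1}$. This step increases the squared distance of row $i$ from its position at time $s$ by at most $2\ip{E_{i:}}{(D_k)_{i:}}$. By \eqref{step} and Lemma \ref{path},
$$
p_i^2/B_0\le\sum_k\sum_j(N_k)_{ij}(EP)_{ij}+B\ell\rho_i(s)p_i
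$$
for some fixed $B_0\lesssim1$. The same holds for columns, with the same $B_0$. Hence
\begin{equation}\label{work}
\frac S{B_0}\le\sum_{k,i,j}(N_k)_{ij}W_{ij}+B\ell\Big(\sum_iw_i\rho_i(s)p_i+\sum_jw'_j\gamma_j(s)q_j\Big),
\end{equation}
where $W_{ij}=w_i(EP)_{ij}+w'_j(QE)_{ij}$. We bound $W_{ij}$ when $(N_k)_{ij}>0$. By symmetry assume $z'_j\le z_i$.

If $z'_j>1/2$, Lemma \ref{entry} gives $W_{ij}\le Bw_iz_ip_i\gamma_j(k)+Bw'_jz'_jq_j\rho_i(k)$.

If $z'_j\le1/2$, then $\gamma_j(s)\le2\gamma_j(k)$ and $q_j\le2z'_j\gamma_j(k)$. Write
$$
W_{ij}=w_i(E+QEP-Q^\perp EP^\perp)_{ij}+(w'_j-w_i)(QE)_{ij}.
$$
With $x=z_i/z'_j\ge1$ we have $|w'_j/w_i-1|\le x^\eps-1\le\eps x$, that is, $|w'_j-w_i|z'_j\le\eps w_iz_i$. Lemma \ref{entry} now gives
$$
W_{ij}\le w_iE_{ij}+Bw_i\big(\ell\rho_i(s)+z_ip_i+\eps p_i\big)\gamma_j(k).
$$
Since $(Y_k)_{ij}<0$ and $w_i\le1$, we have $w_iE_{ij}\le|(D_k)_{ij}|+w_i(N_s)_{ij}$. Moreover
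$$
w_i(N_s)_{ij}\le(N_s^\delta)_{ij}+2\eps w_ip_i\gamma_j(k)+2(\delta/\lambda)^\eps(N_s)_{ij}.
$$
Indeed, outside the support of $N_s^\delta$, the second term suffices if $z_i\ge\delta/\eps$, and the third suffices if $z_i<\delta/\eps$.

Insert these bounds into \eqref{work}. Use $\sum_kf_i(k)\lesssim p_i$, the Cauchy--Schwarz inequality and $d_k\le d_s$. The result is
\begin{align*}
S\lesssim{}&\sum_iw_ip_i^2\Big(\eps+z_i+\frac\ell{z_i}\Big)+\sum_jw'_jq_j^2\Big(\eps+z'_j+\frac\ell{z'_j}\Big)\\
&+d_s\ell+(t-s)d_s\Big((\delta/\lambda)^\eps d_s+\|N_s^\delta\|\Big).
\end{align*}
For $\ell\le z\lesssim1$ we have $w(z)z\lesssim\lambda^\eps$ and $w(z)\ell/z\le(\ell/\lambda)^\eps\le\lambda^\eps$. So the first line is at most $\eps S+B\lambda^\eps\ell^2$. Choose $\eps$ small enough to absorb the term $\eps S$ into the left side.
\end{proof}

It follows that the displacement is a sum of two parts. One is small relative to each row, and the other is small in norm.

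\begin{lemma}\label{split}
There are $\eta\lesssim\Gamma^{-\eps^2/(80r)}$ and a vector $F\ge0$ with $\|F\|\lesssim\tau+\eta\Delta$ such that
$\|(Y_K-Y_1)_{i:}\|\le\eta\rho_i(1)+F_i$ for all $i$.
\end{lemma}

\begin{proof}
The displacement up to time $\min(K,T_0)$ has norm at most $5\tau$ and is put into $F$. Consider a window $[T,\min(2T,K)]$ with $T=2^lT_0<K$. Set
$$
u=T\Delta^2,\qquad\lambda=u^{-\eps/(40r)},\qquad\delta=\lambda^{3/\eps},\qquad J=\lambda^{-1+\eps/2},\qquad h=\lceil T/J\rceil .
$$
Then $1\le J\le u\le T$, $h\le2T/J$ and $u\ge2^l\sigma^2\Gamma^2/250$. For large $C_0$ we have $\delta\le\delta_0$, and \eqref{length} gives $\ell(T,K)\le\lambda^2$.

By \eqref{H2}, some residue class modulo $h$ satisfies $g_s^2\le2J\Delta^2/T^2$ for all of its members $s\in[T,K)$. Cut the window at these times. Each piece has at most $h$ steps, so the lengths $\ell$ of the pieces satisfy $\sum\ell^2\le4\Delta^2/J$. The piece before the first cut has length $\lesssim\lambda^{\eps/4}\Delta$, and its displacement is put into $F$.

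Apply Lemma \ref{meyers} to the other pieces $I=[s_I,t_I]$, of which there are at most $2J$. Summing, and using \eqref{H2} and Lemma \ref{deep}, we get
$$
\lambda\sum_I\sum_{i:\,z_i(I)>\lambda}\rho_i(s_I)p_i(I)\lesssim\Big(\frac{\lambda^\eps}J+u^{-1/2}+\lambda^{3-\eps}+\delta^{-r}J^{1/3}u^{-1/6}\Big)\Delta^2\lesssim\lambda^{1+\eps/2}\Delta^2 .
$$
The last step uses $\delta^{-r}=u^{3/40}$ and $J\le1/\lambda\le u^{1/80}$.

Fix a row $i$. The pieces with $z_i(I)\le\lambda$ move it by at most $2J\lambda\rho_i(1)=2\lambda^{\eps/2}\rho_i(1)$ in total. Let $\Phi_i$ be the sum of $p_i(I)$ over the pieces with $z_i(I)>\lambda$. By Lemma \ref{path}, the sum of $p_i$ over $I$ and all later pieces of the window is $\lesssim\rho_i(s_I)$. Expanding the square gives
$$
\Phi_i^2\lesssim\sum_{I:\,z_i(I)>\lambda}\rho_i(s_I)p_i(I),\qquad\text{so}\qquad\|\Phi\|\lesssim\lambda^{\eps/4}\Delta .
$$
Put $\Phi$ into $F$. Finally, let $\eta$ be the sum of $2\lambda^{\eps/4}$ over $l\ge0$. This geometric series is $\lesssim\Gamma^{-\eps^2/(80r)}$.
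\end{proof}

\medskip
\noindent\textbf{Proof of Theorem \ref{upper}}:
We compare the iterates with $X^*$. Put $E_k=Y_k-X^*$, so that $\|E_k\|\le2\Delta$, and now let
$$
p_i=\|(E_1)_{i:}\|+\ell_i(1,K)+2\Delta\rho_i(1),\qquad\theta_i=\min\{1,p_i/\rho_i(1)\}.
$$
Define $q_j$ and $\theta'_j$ likewise. Zero rows and columns of $Y_1$ carry no negative entries at any time and play no role.

At step $k$ write $P=P_{k+1}$, $Q=Q_{k+1}$ and $\mathcal TM=M-Q^\perp MP^\perp$. The map $\mathcal T$ is an orthogonal projection. By \eqref{basic} and Lemma \ref{entry},
\begin{equation}\label{tangent}
\|D_k-\mathcal TN_k\|=\|Q^\perp D_kP^\perp\|\le g_k^2/\sigma .
\end{equation}
Since $4\Delta\le\sigma$, this gives
$$
\|E_{k+1}\|^2-\|E_k\|^2=2\ip{D_k}{E_{k+1}}-g_k^2\le2\ip{N_k}{\mathcal TE_{k+1}} .
$$
We claim that
$$
(\mathcal TE_{k+1})_{ij}\le(Y_{k+1})_{ij}+B\big(\theta_ip_i\gamma_j(k)+\theta'_jq_j\rho_i(k)\big).
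$$
By symmetry assume $\theta'_j\le\theta_i$. If $\theta'_j\le1/2$, then $q_j\le2\theta_i\gamma_j(k)$. The claim then follows from $X^*\ge0$ and the last bound of Lemma \ref{entry}. If $\theta'_j>1/2$, then $\rho_i(1)\le2p_i$. The other bounds of Lemma \ref{entry} then show that $|(\mathcal TE_{k+1})_{ij}|$ and $|(Y_{k+1})_{ij}|$ are both $\lesssim p_i\gamma_j(k)+q_j\rho_i(k)$. This proves the claim.

We have $2\ip{N_k}{Y_{k+1}}=-2d_k^2+2\ip{N_k}{D_k}\le-d_k^2+g_k^2$, and $\sum g_k^2\le2\tau^2$. Summing over the steps gives
$$
\|E_K\|^2+\sum_{k<K}d_k^2\le6\tau^2+B\sum_i\theta_ip_i\sum_{k<K}f_i(k)+B\sum_j\theta'_jq_j\sum_{k<K}f'_j(k).
$$
Put $x_i=\|(Y_K-Y_1)_{i:}\|$ and $\Delta'=\Delta\log(1/\Delta)$. By Lemma \ref{path} and \eqref{length}, both $p_i$ and $\sum_kf_i(k)$ are $\lesssim x_i+\|(E_1)_{i:}\|+\Delta'\rho_i(1)$. The function $\phi_i(x)=x^2\min\{1,x/\rho_i(1)\}$ is increasing and satisfies $\phi_i(bx)\le b^3\phi_i(x)$ for $b\ge1$. Hence
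$$
\theta_ip_i\sum_kf_i(k)\lesssim\phi_i(x_i)+\|(E_1)_{i:}\|^2+(\Delta')^3\rho_i(1)^2 .
$$
By Lemma \ref{split}, either $x_i\le2\eta\rho_i(1)$ or $x_i\le2F_i$. So $\phi_i(x_i)\le2\eta x_i^2+4F_i^2$. Since $\|x\|\le\Delta$, we obtain
$$
\|E_K\|^2+\sum_{k<K}d_k^2\lesssim\big(\Gamma^{-2}+\eta+\eta^2+\Delta\log^3(1/\Delta)\big)\Delta^2 .
$$
Recall that $\Delta\le1/\Gamma$. For large $C_0$ the left side is therefore at most $\Delta^2/4$. Then $\|Y_{K+1}-Y_1\|\le\Delta/2+4\tau\le\Delta$ and $\sum_{k\le K+1}d_k^2\le\Delta^2/4+2\tau^2\le\Delta^2$. So \eqref{H1} and \eqref{H2} hold for every $K$. Together with \eqref{trivial} and Lemma \ref{conv}, this proves the theorem. \hfill$\Box$

\subsection*{The Exponential Lower Bound}

\noindent\textbf{Proof of Theorem \ref{lower}(2)}:
The proof has four parts. We do not normalize $A$ here.

\medskip\noindent
(i) (The limiting flow) Let $H=O\Sigma O^T$ be an entrywise positive $r$-by-$r$ matrix, with $O$ orthogonal and $\Sigma$ positive diagonal. For matrices $\alpha,\beta$ with $r$ columns, consider
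\begin{equation}\label{flow}
\dot\alpha=\mathcal N\beta\Sigma^{-1},\qquad\dot\beta=\mathcal N^T\alpha\Sigma^{-1},\qquad\mathcal N=(\alpha\Sigma^{-1}\beta^T)^- .
\end{equation}
This is the gradient flow of $\mathcal E=\frac12\|\mathcal N\|^2$. The derivative of $\|\alpha\|^2+\|\beta\|^2$ is $-8\mathcal E$, and $\mathcal E$ is nonincreasing. So the solution exists for all $t$, and
\begin{equation}\label{decay}
\mathcal E(t)\le(\|\alpha(0)\|^2+\|\beta(0)\|^2)/(8t).
\end{equation}
Suppose that $U=\alpha O^T$ and $V=\beta O^T$ are entrywise positive on $[0,t_*]$. For small $h>0$ define
$$
Y^0=\begin{pmatrix}H&hV(0)^T\\hU(0)&h^2U(0)H^{-1}V(0)^T\end{pmatrix},\qquad A=\pi_2(Y^0).
$$
Then $Y^0$ has rank $r$, and both $A$ and $Y_1$ equal $Y^0+O(h^2)$. In this part the constants may depend on everything except $h$ and $k$.

Write $Y_k$ in the same block form, with blocks $H_k,U_k,V_k$. As long as these stay near the trajectory, the only nonzero block of $N_k$ is the lower right one, $h^2\mathcal N_k$ with $\mathcal N_k=(U_kH_k^{-1}V_k^T)^-$. Thus $g_k=O(h^2)$, and \eqref{tangent} gives
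$$
D_k=N_kP_k+Q_kN_k-Q_kN_kP_k+O(h^4).
$$
The lower left block of $P_k$ is $hV_kH_k^{-T}+O(h^3)$. The upper right block of $Q_k$ is $hH_k^{-T}U_k^T+O(h^3)$. Their lower right blocks are $O(h^2)$. Hence $H_{k+1}=H_k+O(h^4)$ and
$$
U_{k+1}=U_k+h^2\mathcal N_kV_kH_k^{-T}+O(h^3),\qquad V_{k+1}=V_k+h^2\mathcal N_k^TU_kH_k^{-1}+O(h^3).
$$
This is a perturbed Euler scheme with step $h^2$ for the locally Lipschitz system \eqref{flow}. By the discrete Gronwall inequality, $(U_k,V_k)=(U,V)(kh^2)+O(h)$ for $kh^2\le t_*$.

\medskip\noindent
(ii) (The construction) Let $L$ be a large integer. From now on, constants are absolute. Let $\epsilon=1/L$, let $s_l=8^{-Ll}$, and let $\Lambda$ be the least power of two that is at least $L^{10}$.

There are \emph{nodes} $v_0,\dots,v_L$ and $w_1,\dots,w_L$. The node $v_l$ is a row node for odd $l$ and a column node for even $l$, and $w_l$ has the type opposite to $v_l$. The masses are $M_{v_l}=4^l$ for $l\ge1$, and $M_v=\Lambda4^L$ for the other nodes. The two \emph{edges} of stage $l$ are $\{v_{l-1},v_l\}$ and $\{v_l,w_l\}$, for $1\le l\le L$.

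There are \emph{signal bits} $1,\dots,L+1$. For $l\ge1$, the nodes $v_l$ and $w_l$ own bits $l$ and $l+1$. The node $v_0$ owns bit $1$. Each edge $\{v,v'\}$ of stage $l$ also has \emph{private bits}, owned only by its two ends. Their number is chosen so that $v$ and $v'$ have exactly $\log_2(M_vM_{v'}/s_l)=O(L^2)$ bits in common. Let $\Omega$ be the group of assignments of signs to all bits.

Each coordinate $c$ of $\mathbb R^r$ has a weight $\Sigma_{cc}$ and a character $\chi_c$ of $\Omega$. There are three kinds.
\begin{itemize}
\item One \emph{leading} coordinate has weight $\Lambda^2$ and $\chi_c=1$. Every node owns it.
\item Every bit has a \emph{stiff} coordinate of weight $\Lambda$.
\item Every signal bit also has a \emph{soft} coordinate of weight $1$.
\end{itemize}
In the last two cases $\chi_c$ is the sign of the bit, and the coordinate has the same owners as the bit. Thus $r=O(L^3)$.

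The rows of $\alpha$ are indexed by pairs $(v,\omega)$ with $v$ a row node and $\omega\in\Omega$. The rows of $\beta$ are indexed likewise by the column nodes. Row $(v,\omega)$ has the entries
$$
\sqrt{M_v\Sigma_{cc}/|\Omega|}\ \xi_{vc}\,\chi_c(\omega),
$$
where $\xi_{vc}=0$ unless $v$ owns $c$. Put $G_{vv'}=\sum_c\xi_{vc}\xi_{v'c}\chi_c$. The entries of $\alpha\Sigma^{-1}\beta^T$ are then $\sqrt{M_vM_{v'}}\,G_{vv'}(\omega\omega')/|\Omega|$. Substitution shows that \eqref{flow} preserves this form, with
\begin{equation}\label{reduced}
\Sigma_{cc}\dot\xi_{vc}=\sum_{v'}M_{v'}\,\mathbb E_\omega[G_{vv'}^-\chi_c]\,\xi_{v'c}.
\end{equation}
The sum is over the nodes of the opposite type. Since $G_{vv'}$ depends only on the common bits, the coordinates that $v$ does not own remain zero.

For $l\ge1$, denote the soft variables of $v_l$ at bits $l,l+1$ by $x_l,y_l$, and those of $w_l$ by $-a_l,b_l$. Denote the soft variable of $v_0$ by $y_0$. Initially
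$$
x_l=-2,\qquad y_l=-1,\qquad a_l=b_l=y_0=1 .
$$
All leading variables start at $L^2$. The stiff variables start positive on row nodes and negative on column nodes. Their magnitude is $4$ for the signal bits and $\zeta_e$ for the private bits of an edge $e$. At the identity $\omega=1$, write the values of $G$ on the two edges of stage $l$ as
\begin{equation}\label{edges}
y_{l-1}x_l+c_l\qquad\text{and}\qquad b_ly_l-a_lx_l-1+c'_l .
\end{equation}
Here $c_l$ and $c'_l-1$ collect the leading and stiff terms. For large $L$ we can choose each $\zeta_e\in[4,L^2]$ so that initially $c_l=c'_l=\epsilon$.

\medskip\noindent
(iii) (The cascade) Call every variable other than $x_l,y_l$ $(l\ge1)$ \emph{slow}. Consider an initial time interval on which $|x_l|,|y_l|\le3$ and every slow variable is within $L^{-7}$ of its initial value. We show that both conditions hold strictly on it, so that they hold for all time.

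On this interval $c_l,c'_l\in[0,2\epsilon]$ and $a_l,b_l,y_0\in[1-\epsilon,1+\epsilon]$. If $\{v,v'\}$ is not an edge, the leading term makes $G_{vv'}$ positive. On an edge we have $G_{vv'}(1)\ge-10$, and reversing any common bit adds at least $12$. So $G_{vv'}$ can be negative only when all common bits equal $1$.

Let $F_l$ and $W_l$ be $s_l$ times the negative parts of the two quantities in \eqref{edges}. We call them the forces on the two edges. They are at most $10s_l$. By \eqref{reduced} and the choice of the number of common bits, an owned variable satisfies
\begin{equation}\label{force}
M_v\Sigma_{cc}\dot\xi_{vc}=\sum_{\text{edges }\{v,v'\}}(\text{force on }\{v,v'\})\,\xi_{v'c}.
\end{equation}
In particular, with the last term absent for $l=L$,
\begin{equation}\label{chain}
4^l\dot x_l=F_ly_{l-1}-W_la_l,\qquad 4^l\dot y_l=W_lb_l+F_{l+1}x_{l+1}.
\end{equation}

If $F_l>0$, then $y_{l-1}x_l<0$. Hence $\dot x_l\le0$ whenever $x_l\ge0$, so $x_l\le0$ throughout. It follows that $F_l>0$ implies $y_{l-1}>0$. So $y_l$ decreases only while it is positive, and $y_l\ge-1$. Also, $y_l$ can increase and $x_l$ can decrease only while $b_ly_l<a_lx_l+1$. Therefore $-1\le y_l\le2$ and $-5/2\le x_l\le0$.

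Put $t_l=\epsilon/(10s_{l+1})$ for $0\le l\le L$. Up to time $t_l$, each force of stage $l+1$ has integral at most $\epsilon$. The initial squared norm in \eqref{decay} is $4^LL^{O(1)}$. An edge of stage $l$ with negative part $\nu$ contributes $s_l\nu^2/2$ to $\mathcal E$. Since $s_lt_l=\epsilon8^L/10$, both quantities in \eqref{edges} are at least $-\epsilon$ after time $t_l$. Induction on $l$, starting from $y_0\ge1/2$, gives
\begin{equation}\label{latched}
x_l\ge-6\epsilon\quad\text{and}\quad y_l\ge1/2\qquad\text{for }t\ge t_l .
\end{equation}

Let $I_l(t)=\int_0^t(F_l+W_l)$. Integrating the second equation in \eqref{chain} bounds $\int W_l$. Integrating the first then bounds $\int F_l$, because $F_ly_{l-1}\ge0$ always and $y_{l-1}\ge1/2$ after time $t_{l-1}$. We get
$$
I_l(t)\le C\Big(4^l+\int_0^tF_{l+1}|x_{l+1}|\Big).
$$
For $t\le t_l$ this gives $I_l(t)\le C4^l$. For general $t$, split the integral at $t_{l+1}$. Apply the bound just proved, for stage $l+1$, before that time, and apply \eqref{latched} after it. This gives $I_l(t)\le C4^l+C\epsilon I_{l+1}(t)$, where $I_{L+1}=0$. Taking the maximum of $4^{-l}I_l(t)$ over $l$, we conclude that $I_l(t)\le C4^l$ for large $L$.

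By \eqref{force}, every slow variable therefore moves by at most $CL^2/\Lambda<L^{-7}$. So the interval is $[0,\infty)$. By \eqref{latched}, $x_L$ has moved by more than $1$ at time $t_*=t_L$.

\medskip\noindent
(iv) (The ratio) Let the column of $O$ that belongs to the leading coordinate be $r^{-1/2}(1,\dots,1)^T$. Since $\sqrt\Lambda/r\to\infty$ as $L\to\infty$, the leading coordinate makes $H$, $U$ and $V$ entrywise positive. So part (i) applies. For small $h$ we have $\kappa\le2\Lambda^2\le8L^{20}$.

The negative entries of $Y^0$ all lie in the rows of $v_1$. Replacing these rows by zero gives a feasible matrix, so $\tau\le L^{O(1)}h$.

By parts (i) and (iii), at iteration $\lfloor t_*/h^2\rfloor$ the rows or columns of $v_L$ have moved by at least $2^Lh$ in Frobenius norm. In particular $\tau>0$. It remains to exclude that they come back. For small $h$, the proof of Theorem \ref{upper} shows that \eqref{H1} and \eqref{H2} hold for all $K$ after normalization. By \eqref{length}, the total length $\ell(1,\infty)$ tends to $0$ with $h$. The rows or columns of $v_L$ have norm $O(h)$ for fixed $L$. Applying Lemma \ref{path} to them, with $s=1$ and $t\to\infty$, gives
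$$
2^Lh\le L^{O(1)}\|X_\infty-Y_1\|+o(h).
$$
Since $\|A-Y_1\|=o(h)$, we obtain $\|A-X_\infty\|\ge2^LL^{-O(1)}\tau$ for small $h$. Take $L=\lfloor(\kappa_0/8)^{1/20}\rfloor$. \hfill$\Box$

\subsection*{The Convex Correction}

\noindent\textbf{Proof of Proposition \ref{repair}}:
Feasibility of $\widehat X$ is immediate. If $\tau>\sigma/4$, then $\|A-\widehat X\|\le\|A\|\le1+\tau\lesssim\tau$. So assume $\tau\le\sigma/4$.

Apply Lemma \ref{entry} with $Z=X^*$, $\bar p_i=\|E_{i:}\|+\|E\|\rho_i$ and $\bar q_j=\|E_{:j}\|+\|E\|\gamma_j$. If $\bar q_j\le\gamma_j$, then $(Y^-)_{ij}\le|E_{ij}|\lesssim\bar p_i\gamma_j+\rho_i\bar q_j$. Otherwise $(Y^-)_{ij}\lesssim\rho_i\gamma_j\le\rho_i\bar q_j$. So $(B\bar p,B\bar q)$ is feasible for \eqref{qp}, and the solution satisfies $\|p\|+\|q\|\lesssim\tau$.

The matrix formed in Section 2.2 is
$$
Y+4\kappa\,p(Y^T\rho)^T+4\kappa\,(Y\gamma)q^T+16\kappa^2(\rho^TY\gamma)\,pq^T ,
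$$
and its distance from $Y$ is $\lesssim\tau$. By \eqref{pointed}, $\rho^TY\gamma\ge\sigma-2\tau\ge0$. So on the retained rows and columns its entries are at least $Y_{ij}+p_i\gamma_j+\rho_iq_j\ge0$. By \eqref{pointed} again, a discarded column has $\gamma_j\le4\|(Y^-)_{:j}\|/\sigma$, and similarly for rows. The discarded part therefore has norm $\lesssim\tau$. Hence $\|A-\widehat X\|\lesssim\tau$. \hfill$\Box$

\end{document}
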